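\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Rates of Sequential Testing under Unbounded, Unknown, and Informative Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a sequential test can gather evidence when one case is opened per round, outcomes arrive late, and the null hypothesis constrains each outcome only given what was known when its case was opened. Calibration of $h$-step forecasts is the standard example. The null allows (i) \emph{arbitrary dependence} between overlapping cases, (ii) \emph{unbounded delays} that are not announced, and (iii) \emph{informative delays} that depend on the outcomes. Existing tests for a constant lag $h$ split the data into $h$ streams, which divides the Kullback--Leibler rate by $h$.
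We show that, against a fixed i.i.d.\ alternative, the optimal rate is governed by a different quantity $\varphi(p)$, which interpolates between the Kullback--Leibler divergence and the max-divergence $D_\infty$. Over schedules of mean delay at most $d$, the minimax rate lies between $e^{-1/2}$ and $1$ times $\varphi(1/(2d-1))$. At constant lag $h$ it lies between $1/2$ and $1$ times $\varphi(1/h)$. When $D_\infty$ is finite, the two rates are asymptotic to $D_\infty/(2d-1)$ and $D_\infty/h$ for long delays. One test achieves all of this without knowing the delays or the alternative. It is built by enforcing a staleness profile on betting capital. For each known schedule we also determine the optimal evidence within a sharp factor of two.
\end{abstract}

\section{Introduction}

Sequential testing has a classical sample-size law. To reject a distribution $P$ at level $\delta$ when the data are i.i.d.\ from $Q$, about $\log(1/\delta)/\KL(Q\|P)$ observations are necessary and sufficient \cite{wald,robbins}. The law presumes that each outcome is seen before the next case begins. A forecaster who predicts $h$ days ahead issues $h-1$ further forecasts before the first is verified, and enrolled patients or dispatched jobs return in no fixed order. The null hypothesis then describes an outcome only conditionally on the past \emph{at opening time}. Overlapping outcomes may be arbitrarily dependent, so their likelihood ratios cannot be multiplied. We ask what replaces $\KL(Q\|P)$ in this situation.

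The closest work concerns a constant lag $h$. Henzi and Ziegel \cite{henzi} multiply e-values within each residue class modulo $h$ and average the $h$ products, and they report that this combination loses power as the lag grows. Arnold, Henzi and Ziegel \cite{arnold} formalize calibration and e-values at lag $h$ and use the same interleaving. It also underlies later forecast comparisons \cite{choe1,choe2} and calibration tests \cite{grob}. Each product sees one outcome in $h$, so the evidence grows at rate at most $\KL(Q\|P)/h$. To our knowledge no converse is known for this null, and the optimal rate has been open even at constant lag. Admissible merging rules are known when there is no overlap \cite{vovk} and when dependence is unrestricted \cite{wang}, and optimal growth rates are known for i.i.d.\ nulls \cite{ram}. Irregular overlaps are studied in online multiple testing \cite{zrnic}, where the goal is false discovery control.

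Online learning with delays measures regret rather than evidence. There, interleaving is minimax optimal \cite{weinberger} and extends to variable delays \cite{joulani}, and betting with delayed gradients yields comparator-adaptive bounds \cite{hoeven}. Our starting point is instead the distributed perceptron of Jain, Raj, Prakash and Varma \cite{jain}. Their server sorts updates by staleness, gives each class a prescribed mass, and pads unclaimed mass with cached iterates. A potential built from tail sums of the masses then shows that only the mean staleness matters. We apply this scheme to the capital of a bettor, and use such a potential on logarithms of capital.

\textbf{Our Contributions.}
\begin{itemize}
\item We identify the quantity that governs testing under delay. For a simple null it is
\[
\varphi(p)=\inf_R\big\{\KL(Q\|R)+p\,D_\infty(R\|P)\big\},
\]
where $D_\infty(R\|P)=\log\operatorname{ess\,sup}dR/dP$.
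\item We give a betting rule that enforces a staleness profile and remains valid when delays depend on outcomes.
\item We prove that the optimal rate is $\varphi(1/(2d-1))$ at mean delay $d$ and $\varphi(1/h)$ at lag $h$, within factors $\sqrt e$ and $2$. Both factors tend to one for long delays under a regularity condition. The converse covers all sequential tests.
\item For a known schedule, and for general dependency graphs, we prove finite-sample bounds with best possible constants.
\end{itemize}

\section{Testing Model and Staleness-Profile Betting}

Rounds are $t=0,1,2,\ldots$. Case $s$ is opened in round $s$. Its outcome $Z_s$ arrives in round $s+d_s$, where $d_s\in\{1,2,\ldots,\infty\}$. Within a round, arrivals precede the opening. Outcomes lie in a space with a countably generated $\sigma$-field. We treat two reference classes $\cP$, each with its alternatives $Q$.
\begin{itemize}
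\item[(A)] \emph{Calibration.} Here $\cP=\{P\}$ and $0<\KL(Q\|P)<\infty$. Put $\ell=dQ/dP$ and $D_\infty=\log\operatorname{ess\,sup}\ell$.
\item[(B)] \emph{E-values.} Here $\cP$ is the set of laws on $[0,\infty)$ with mean at most $1$, while $\E_QZ>1$ and $\E_Q\log^+Z<\infty$. Put $D_\infty=\log\E_QZ$.
\end{itemize}
In both classes $D_\infty\in(0,\infty]$.

\begin{definition}[Delayed null]
A joint law of outcomes and delays is \emph{null} if there is a filtration $(\cF_t)$, containing the arrival times and outcomes received up to round $t$, such that for each $s$ the conditional law of $Z_s$ given $\cF_s$ belongs to $\cP$.
\end{definition}

For $d_s\equiv h$ these are the hypotheses of calibration and of sequential e-values at lag $h$ in \cite{arnold}. Under the \emph{alternative}, the schedule $(d_s)$ is an arbitrary deterministic sequence and the $Z_s$ are i.i.d.\ from $Q$.

\subsection{Staleness and the enforced profile}

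The \emph{staleness} of a case is the number of earlier outcomes missing when it is opened:
\[
n_s:=\#\{r<s:\ r+d_r>s\},\qquad
\bar n:=\limsup_{t\to\infty}\frac1t\sum_{s<t}n_s .
\]
Case $r$ is counted at most $d_r-1$ times, so mean delay at most $d$ implies $\bar n\le d-1$. The \emph{$L$-batch schedule} delivers each outcome at the next multiple of $L$. It has mean delay $(L+1)/2$ and $\bar n=(L-1)/2$.

A \emph{bet} is a measurable function $X\ge0$ with $\int X\,dP\le1$ for all $P\in\cP$. For $p\in(0,1)$, a \emph{$p$-profile} is a sequence $\alpha_0\ge\alpha_1\ge\cdots\ge0$ such that
\begin{equation}
\alpha_n\le p\,c_n,\qquad c_n:=1-\sum_{j<n}\alpha_j .
\label{eq:profile}
\end{equation}

\begin{algorithm}[t]
\caption{Staleness-profile betting with padding}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Fix a $p$-profile $\bm\alpha$ and bets $X_0,X_1,\ldots$
\STATE Set free capital $W\leftarrow1$ and free mass $C\leftarrow1$.
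\FOR{$s=0,1,2,\ldots$}
\FORALL{cases $r$ that arrive in round $s$}
\STATE $W\leftarrow W+\sigma_rX_r(Z_r)$ and $C\leftarrow C+f_r$.
\ENDFOR
\STATE Record $W_s\leftarrow W$ and $C_s\leftarrow C$.
\STATE Give case $s$ the mass $f_s\leftarrow\alpha_{n_s}$.
\STATE Stake $\sigma_s\leftarrow f_sW_s/C_s$.
\STATE $W\leftarrow W-\sigma_s$ and $C\leftarrow C-f_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Padding}
In Algorithm~\ref{alg:main}, the ratio $w=W/C$ plays the role of the server model in \cite{jain}. Opening case $r$ leaves $w$ unchanged and hands out a copy $w_r$. On arrival, $w$ becomes a convex combination of the stale update $w_rX_r(Z_r)$, weighted by its prescribed mass, and the cached value of $w$, weighted by the free mass.

\subsection{The rate function}

\begin{definition}[Rate function]
For $x\ge0$ and $p\in[0,1]$, let
\begin{align}
k(x)&:=\inf\{\KL(Q\|R):\ R\le e^xP,\ P\in\cP\},\label{eq:k}\\
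\varphi(p)&:=\inf_{x\ge0}\{k(x)+px\},\label{eq:phi}
\end{align}
where $R$ ranges over probability measures. Write $D:=k(0)=\inf_{P\in\cP}\KL(Q\|P)$ for the rate without delay.
\end{definition}

\section{Optimal Rate of Evidence}

\subsection{Performance metric}

A \emph{test} is a family $(\tau_\delta)_{0<\delta<1}$ of stopping times for the observed arrivals such that $\PP(\tau_\delta<\infty)\le\delta$ under every null law. Its \emph{rate}, for a given $Q$ and schedule, is
\[
\rho:=\liminf_{\delta\to0}\frac{\log(1/\delta)}{\E_Q[\tau_\delta]} .
\]

\subsection{Main theorem}

\begin{theorem}[Optimal rate under delay]
\label{thm:main}
In each of (A) and (B) there is a test, depending only on $\cP$, for which the following hold for every alternative $Q$ and all integers $L,h\ge2$.
\begin{enumerate}
\item[(i)] On every schedule with $\bar n\le(L-1)/2$,
\[
\rho\ge e^{-1/2}\,\varphi(1/L).
\]
On the $L$-batch schedule, every test satisfies $\E_Q[\tau_\delta]\ge\log(1/\delta)/\varphi(1/L)$ for all $\delta$.
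\item[(ii)] At constant lag $h$,
\[
\rho\ge\max\Big\{\frac{h}{2h-1}\,\varphi(1/h),\ \frac Dh\Big\},
\]
and every test satisfies $\E_Q[\tau_\delta]\ge\log(1/\delta)/\varphi(1/h)$ for all $\delta$.
\item[(iii)] If $\varphi(p)/p$ is slowly varying at $0$, the factors $e^{-1/2}$ and $h/(2h-1)$ can be replaced by $1-o(1)$ as $L,h\to\infty$. In particular, if $D_\infty<\infty$, the minimax rate in (i) is $(1+o(1))D_\infty/L$ and the optimal rate in (ii) is $(1+o(1))D_\infty/h$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
Mean delay $d$ corresponds to $L=2d-1$, and no bound on individual delays is needed. The converses hold even for tests that know the schedule and are valid only for it. Hence, in the regime of (iii), unknown and informative delays cost nothing to first order in the minimax rate, and batching is the worst schedule with a given mean. Remark~\ref{rem:const} shows that the universal constant $e^{-1/2}\approx0.607$ cannot be raised above $1-1/e\approx0.632$.
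\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

We first bound the gain from one case, then add the gains with a potential of the kind used in \cite{jain}. The converse applies Wald's change of measure \cite{wald} to a null law with a hidden change point.

\subsection{Single-case inequalities}

\begin{lemma}[Shape of the rate function]
\label{lem:shape}
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=D\in(0,\infty)$. Moreover $\varphi(p)/p\uparrow D_\infty$ as $p\downarrow0$, and
\begin{equation}
k(x)=\max_{0\le p\le1}\{\varphi(p)-px\},\qquad x\ge0.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
We may allow $R$ of mass less than one in \eqref{eq:k}. Indeed, adding a suitable fraction of $e^xP-R$ makes it a probability measure without increasing $\E_Q\log(dQ/dR)$.

Taking $R=\min(Q,e^xP)$ in (A) gives
\begin{equation}
k(x)\le\E_Q(\log\ell-x)^+ .
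\label{eq:kupper}
\end{equation}
Taking $dR=dQ/(1+e^{-x}z)$ in (B) gives $k(x)\le\E_Q\log(1+e^{-x}Z)$. So $k$ is finite and decreases to $0$.

Replacing $R$ by $e^{-\eta}R$ shows that $k(x)\le k(x+\eta)+\eta$. If $R_i\le e^{x_i}P_i$ for $i=0,1$, the geometric mean $R_0^{1-\lambda}R_1^\lambda$ of their densities has mass at most one. It is bounded by $e^{(1-\lambda)x_0+\lambda x_1}((1-\lambda)P_0+\lambda P_1)$, and its divergence from $Q$ is the corresponding average. Thus $k$ is convex, with a subgradient $-p\in[-1,0]$ at every $x$. This proves \eqref{eq:dual} and $\varphi(1)=k(0)$. Concavity, monotonicity and $\varphi(0)=0$ follow from \eqref{eq:phi}.

If $x\ge D_\infty$, then $R=Q$ is feasible and $k(x)=0$. Conversely, if $k(x)=0$, Pinsker's inequality makes $Q$ a total-variation limit of feasible measures. Then $Q\le e^xP$ in (A) and $\E_QZ\le e^x$ in (B), so $x\ge D_\infty$. In particular $D>0$. Finally, for $0\le x<D_\infty$,
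\[
\min\{k(x)/p,\,x\}\le\varphi(p)/p\le D_\infty ,
\]
which gives the limit.
\end{proof}

For a bet $X$ and $p\in[0,1)$, define the \emph{gain}
\[
g(X,p):=\inf_{b>0}\big\{\E_Q\log(1-p+pbX)-p\log b\big\}.
\]
It is concave in $p$ and vanishes at $p=0$. By homogeneity, for all $a,b>0$,
\begin{multline}
\E_Q\log\big((1-p)a+pbX\big)\\
\ge g(X,p)+(1-p)\log a+p\log b .
\label{eq:gain}
\end{multline}
The infimum over $b$ is what makes the gain insensitive to the mismatch between stale and current capital.

\begin{lemma}[Best bet]
\label{lem:bet}
For $p\in(0,1)$ we have $\max_Xg(X,p)=\varphi(p)$, attained by a bet with $\E_Q\log^+X<\infty$. There is also a countable set $\cX$ of bets, depending only on $\cP$, such that for every $Q$ and $p$ its members satisfy $\E_Q\log^+X<\infty$ and $\sup_{X\in\cX}g(X,p)=\varphi(p)$.
\end{lemma}

\begin{proof}
If $R\le e^xP$, then $1-p+pe^{-x}X$ has $R$-mean at most one, so its expected logarithm under $Q$ is at most $\KL(Q\|R)$. Taking $b=e^{-x}$ shows $g(X,p)\le\varphi(p)$.

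For the reverse inequality we find a bet $X$ and a number $m\ge1$ such that, with $Y:=1-p+pX/m$, the measure $dR:=dQ/Y$ is a probability measure and $R\le mP$ for some $P\in\cP$.

\paragraph{Class (A)}
The continuous function $m\mapsto\int\min\{\ell/(1-p),m\}\,dP$ is at most $1$ at $m=1$ and tends to $1/(1-p)$. Choose $m\ge1$ where it equals $1$, and let
\begin{equation}
X:=\big(\ell-(1-p)m\big)^+/p .
\label{eq:call}
\end{equation}
Then $\int X\,dP=1$, $Y=\max\{1-p,\ell/m\}$, and $dR/dP=\min\{\ell/(1-p),m\}$, as required.

\paragraph{Class (B)}
Let $\psi(\lambda,m):=\E_Q[(1-\lambda+\lambda Z/m)^{-1}]$, which is continuous on $[0,p]\times[1,\infty)$. By monotone convergence, $(1-\psi(\lambda,1))/\lambda\to\E_QZ-1>0$ as $\lambda\downarrow0$. Also $\psi(p,m)\to1/(1-p)$ as $m\to\infty$. Hence $\psi(\lambda,m)=1$ at some point with $\lambda>0$ and either $m=1$ or $\lambda=p$. Let $X(z):=1-\lambda/p+\lambda z/p$, so that $Y=1-\lambda+\lambda Z/m$. Then $R$ is a probability measure, and $\int Y\,dR=1$ shows that its mean is $m$. Take for $P$ the measure $R/m$ with the remaining mass placed at $0$.

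\paragraph{Lower bound on the gain}
Put $\pi:=pX/(mY)=1-(1-p)/Y$, so that $\E_Q\pi=p$. Let $X'$ be a bet that is positive wherever $X$ is. Concavity of the logarithm, with weights $1-\pi$ and $\pi$, gives
\[
\log(1-p+pbX')\ge\log Y+\pi\log(bm)+\pi\log(X'/X),
\]
where the last term is $0$ when $\pi=0$. Since $\E_Q\log Y=\KL(Q\|R)\ge k(\log m)$,
\begin{equation}
\begin{split}
g(X',p)&\ge\E_Q\log Y+p\log m+\E_Q[\pi\log(X'/X)]\\
&\ge\varphi(p)+\E_Q[\pi\log(X'/X)].
\end{split}
\label{eq:approx}
\end{equation}
Taking $X'=X$ proves the first claim. It also shows that
\begin{equation}
\varphi(p)=\E_Q\log Y+p\log m .
\label{eq:explicit}
\end{equation}

\paragraph{The countable family}
In (B), use the bets $1-\theta+\theta z$ with rational $\theta\in(0,1]$. For each $\eta>0$ one of them is at least $e^{-\eta}X$, and \eqref{eq:approx} applies.

In (A), use the simple functions with positive rational values over a countable generating algebra, divided by their $P$-integrals. The bet $X''=(1-\eta)\min(X,K)+\eta$ satisfies
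\[
\E_Q[\pi\log(X''/X)]\ge\log(1-\eta)-\E_Q\log^+(X/K),
\]
and the right side tends to $0$ as $\eta\to0$ and $K\to\infty$. Now $X''$ is an $L^1(P)$ limit of such simple functions, uniformly bounded away from $0$ and $\infty$. Their logarithms converge in $L^1(Q)$ because $Q\ll P$, and their integrals tend to $\int X''dP\le1$. Apply \eqref{eq:approx} again.
\end{proof}

The function $Y$ in (A) is a censored likelihood ratio, as in Huber's robust test \cite{huber}. The calculation in (B) is a form of the duality of Honda and Takemura \cite{honda}.

\subsection{Solvency and validity}

\begin{lemma}[The profile is always affordable]
\label{lem:valid}
In Algorithm~\ref{alg:main}, $C_s\ge c_{n_s}>0$, and hence $f_s\le pC_s$. Under every null law, $\E[W_T\mid\cF_0]\le1$ for all $T$.
\end{lemma}

\begin{proof}
Let $r_0<\cdots<r_{n-1}$ be the $n=n_s$ cases pending when $s$ is opened. The cases $r_0,\ldots,r_{j-1}$ were pending when $r_j$ was opened, so $n_{r_j}\ge j$ and $f_{r_j}\le\alpha_j$. Therefore $C_s=1-\sum_jf_{r_j}\ge c_n$, and $c_n\ge(1-p)^n$ by \eqref{eq:profile}.

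It follows that $0\le\sigma_s\le W_s$. Payoffs that have not arrived are nonnegative, so whatever the delays,
\[
W_T\le1+\sum_{s<T}\sigma_s\big(X_s(Z_s)-1\big).
\]
Each $\sigma_s$ is $\cF_s$-measurable, and $\E[X_s(Z_s)\mid\cF_s]\le1$. By induction every term is integrable, and each has nonpositive conditional mean.
\end{proof}

\subsection{Lyapunov potential}

Fix a horizon $T$. Call a case $s<T$ \emph{timely} if $s+d_s\le T$, and \emph{late} otherwise. For later use we allow masses that do not come from a profile.

\begin{lemma}[Gains add up]
\label{lem:growth}
Under the alternative, run Algorithm~\ref{alg:main} with deterministic masses $0\le f_s\le p_sC_s$, where $p_s\in(0,1)$. Suppose that $\E_Q\log^+X_s<\infty$ and $g(X_s,p_s)\ge0$. Then
\[
\E_Q\log W_T\ge\sum_{s\ \mathrm{timely}}\frac{f_s}{p_s}\,g(X_s,p_s)+\sum_{s\ \mathrm{late}}\log(1-p_s).
\]
\end{lemma}

\begin{proof}
Let $q_s:=f_s/C_s\le p_s$, and let $U_s$ be the value at round $T$ of one unit of free capital held at round $s$. That is, $U_T=1$ and
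\begin{equation}
U_s=(1-q_s)U_{s+1}+q_sX_s(Z_s)\,U_{s+d_s},
\label{eq:U}
\end{equation}
with the last term omitted if $s$ is late. By linearity $W_T=U_0$. The variable $U_s$ depends only on $Z_s,\ldots,Z_{T-1}$. It lies between $\prod_{r<T}(1-p_r)$ and $\prod_{r<T}\max\{1,X_r(Z_r)\}$, so its logarithm is integrable. Define
\[
v_s:=\E_Q\log U_s-\sum_{r\ge s,\ r\ \mathrm{late}}\log(1-p_r).
\]
The amount added to $\E_Q\log U_s$ is nonincreasing in $s$.

For late $s$, \eqref{eq:U} gives $v_s\ge v_{s+1}$. For timely $s$, the outcome $Z_s$ is independent of $(U_{s+1},U_{s+d_s})$. Applying \eqref{eq:gain} conditionally on this pair, and then concavity of $g(X_s,\cdot)$, gives
\begin{equation}
v_s\ge(1-q_s)v_{s+1}+q_sv_{s+d_s}+\frac{q_s}{p_s}\,g(X_s,p_s).
\label{eq:v}
\end{equation}
Since $v_T=0$, backward induction shows $v_s\ge0$ for all $s$.

Now weight each $v_s$ by the mass that is free or in flight:
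\[
\Phi_s:=C_sv_s+\sum_{r:\ r<s<r+d_r\le T}f_r\,v_{r+d_r}.
\]
Then $\Phi_0=v_0$ and $\Phi_T=0$. Because $C_{s+1}=C_s-f_s+\sum_{r:\,r+d_r=s+1}f_r$,
\[
\Phi_s-\Phi_{s+1}=C_sv_s-(C_s-f_s)v_{s+1}-f_sv_{s+d_s},
\]
again with the last term omitted if $s$ is late. For timely $s$ this is at least $(f_s/p_s)g(X_s,p_s)$ by \eqref{eq:v}. For late $s$ it is at least $f_sv_{s+1}\ge0$. Summing over $s$ proves the lemma.
\end{proof}

\subsection{From growth to stopping times}

Fix a $p$-profile $\bm\alpha$, a bet $X\in\cX$ and a block length $T$. For $j\ge0$, run Algorithm~\ref{alg:main} afresh on the cases $jT,\ldots,(j+1)T-1$ with the bet $X$, counting staleness among these cases only. Let $B_j$ be its free capital at round $(j+1)T$. By Lemma~\ref{lem:valid}, the products $\prod_{j<J}B_j$ form a nonnegative supermartingale for $(\cF_{JT})_J$ under every null law. Let $J_\delta$ be the first $J$ at which the product reaches $1/\delta$. By Ville's inequality, $\tau_\delta=TJ_\delta$ is a test.

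\begin{lemma}[Rate of a block test]
\label{lem:block}
Suppose that $\bar n<\infty$ and $g:=g(X,p)>0$. Let $\bar\alpha:=\liminf_tt^{-1}\sum_{s<t}\alpha_{n_s}$. Then the block test has rate at least $\bar\alpha g/p-O(T^{-1/2})$.
\end{lemma}

\begin{proof}
Let $l_j$ be the number of late cases in block $j$. They overlap pairwise, so $\binom{l_j}{2}$ is at most the sum of $n_s$ over the block. By Jensen's inequality the upper long-run average of $l_j$ is at most $1+\sqrt{2\bar nT}$. Within a block, $\alpha_{n_s}\le f_s\le p$. Lemma~\ref{lem:growth} therefore shows that the lower long-run average of $\E_Q\log B_j$ is at least
\[
M_T:=T\bar\alpha g/p-\big(1+\sqrt{2\bar nT}\big)\big(g-\log(1-p)\big).
\]
We may assume $M_T>0$. For $0<M<M_T$ there is a constant $K_0$ with $\sum_{j<J}\E_Q\log B_j\ge MJ-K_0$ for all $J$.

The $B_j$ are independent, and $\log B_j$ is at most the sum of $\log^+X(Z_s)$ over the block. Hence $\eta_K:=\sup_j\E_Q(\log B_j-K)^+\to0$ as $K\to\infty$. Let $N:=\min(J_\delta,n)$. Before its last term, the sum $\sum_{j<N}\log B_j$ is below $\log(1/\delta)$, and that term is at most $K+\sum_{j<N}(\log B_j-K)^+$. Optional stopping gives
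\[
M\,\E_QN-K_0\le\log(1/\delta)+K+\eta_K\E_QN .
\]
Let $n\to\infty$, $\delta\to0$, $K\to\infty$ and $M\uparrow M_T$, in this order. The rate is at least $M_T/T$.
\end{proof}

\subsection{A null law that imitates the alternative}

\begin{lemma}[Hidden change point]
\label{lem:kill}
Fix a schedule with finite delays and numbers $y_1,y_2,\ldots\ge0$. Put $x_s:=\sum_{u=s+1}^{s+d_s}y_u$. Let $R_s\le e^{x_s}P_s$ be probability measures, with $P_s\in\cP$. There is a null law $\PP$ with this schedule such that
\[
\PP(A)\ge e^{-(y_1+\cdots+y_t)}\Big(\bigotimes_sR_s\Big)(A)
\]
for every $t$ and every event $A$ determined by the outcomes received by round $t$.
\end{lemma}

\begin{proof}
Write $P_s=e^{-x_s}R_s+(1-e^{-x_s})R'_s$ with $R'_s$ a probability measure. Draw $\zeta\in\{1,2,\ldots,\infty\}$ with $\PP(\zeta>t)=e^{-(y_1+\cdots+y_t)}$. Given $\zeta$, draw the outcomes independently, with
\[
Z_s\sim\begin{cases}
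R_s,&\zeta>s+d_s,\\
R'_s,&s<\zeta\le s+d_s,\\
P_s,&\zeta\le s.
\end{cases}
\]
Let $\cF_t$ be generated by $\min(\zeta,t+1)$ and the outcomes received by round $t$. On $\{\zeta>t\}$ those outcomes have law $\bigotimes_rR_r$, whatever the value of $\zeta$. This proves the inequality. It also shows that $\PP(\zeta>s+d_s\mid\cF_s)=e^{-x_s}$ on $\{\zeta>s\}$. Thus the conditional law of $Z_s$ given $\cF_s$ is $P_s$, both on $\{\zeta>s\}$ and on its complement.
\end{proof}

\subsection{Conclusion of the proof}

\paragraph{Converse}
Fix $x\ge0$ and a probability measure $R\le e^xP$ with $P\in\cP$ and $\KL(Q\|R)<\infty$. For the $L$-batch schedule, set $y_u=x$ at multiples of $L$ and $y_u=0$ elsewhere. For constant lag $h$, set $L=h$ and $y_u=x/L$. In both cases $x_s=x$ and $y_1+\cdots+y_t\le xt/L$.

Let $\tau=\tau_\delta$ have finite mean under $Q$. Lemma~\ref{lem:kill}, applied to the events $\{\tau=t\}$, gives
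\[
\delta\ge\E_Q\exp\Big(-\frac{x\tau}{L}-\sum_{s:\ s+d_s\le\tau}\log\frac{dQ}{dR}(Z_s)\Big).
\]
The sum has at most $\tau$ terms, and $Z_s$ is independent of $\{\tau\ge s+d_s\}$. By Jensen's inequality and Wald's identity,
\[
\log(1/\delta)\le\big(x/L+\KL(Q\|R)\big)\,\E_Q\tau .
\]
Taking the infimum over $R$ and $x$ proves both converses.

\paragraph{One test for all schedules}
Enumerate the block tests with $T\ge1$, $X\in\cX$, and one of the three profiles below with rational parameters. Run the $i$th test at level $2^{-i}\delta$, and stop when any of them stops. This is a test, and its rate is at least that of each component. By Lemmas~\ref{lem:bet} and~\ref{lem:block}, for each of these profiles,
\begin{equation}
\rho\ge\bar\alpha\,\varphi(p)/p .
\label{eq:master}
\end{equation}

\paragraph{Geometric profile}
Let $\alpha_n=p(1-p)^n$, so that $c_n=(1-p)^n$. Jensen's inequality gives $\bar\alpha\ge p(1-p)^{\bar n}$. Take $p=1/L$. Since $(1-1/L)^{(L-1)/2}\ge e^{-1/2}$, \eqref{eq:master} proves (i).

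\paragraph{Flat profile}
Let $\alpha_n=p/(1+(h-1)p)$ for $n<h$ and $\alpha_n=0$ otherwise. Then $c_{h-1}=1/(1+(h-1)p)$, so \eqref{eq:profile} holds. At lag $h$ every $n_s$ is less than $h$, and
\[
\rho\ge\frac{\varphi(p)}{1+(h-1)p}.
\]
The choices $p=1/h$ and $p\uparrow1$ prove (ii). Under slow variation, the choice $p=K/h$ with $K$ a fixed integer gives $\liminf_h\rho/\varphi(1/h)\ge K/(K+1)$. Let $K\to\infty$.

\paragraph{Triangular profile}
Fix a rational $\gamma\in(0,1)$. For $L$ large, let
\[
\alpha_n=(1-\gamma)\frac{2(L-n)^+}{L(L+1)},\qquad
p=\frac{2(1-\gamma)}{\gamma(L+1)}<1 .
\]
The masses sum to $1-\gamma$, so $\alpha_n\le\alpha_0=p\gamma\le pc_n$. If $\bar n\le(L-1)/2$, then $(L-n)^+\ge L-n$ gives $\bar\alpha\ge(1-\gamma)/L$. As $L\to\infty$, the product $pL$ tends to a positive constant. Under slow variation, \eqref{eq:master} therefore gives $\rho\ge(1-\gamma-o(1))\varphi(1/L)$, uniformly over these schedules. Let $\gamma\to0$.

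Finally, if $D_\infty<\infty$, then $\varphi(p)/p\to D_\infty$ by Lemma~\ref{lem:shape}, so slow variation holds. This completes (iii). \hfill$\square$

\section{Sharp Bounds for Known Overlap Patterns}

Theorem~\ref{thm:main} treats the worst schedule with a given mean. When the schedule is fixed in advance, we can match the optimum for that schedule. Consider $T$ cases with finite deterministic delays. An \emph{e-variable} is a nonnegative function of $Z_0,\ldots,Z_{T-1}$ with mean at most one under every null law with this schedule. Let $G^\star$ be the supremum of $\E_Q\log W$ over e-variables $W$.

\begin{theorem}[Every schedule]
\label{thm:instance}
In (A) and (B), let $V$ be the supremum of $\sum_{s<T}\varphi(p_s)$ over $p_0,\ldots,p_{T-1}\in[0,1]$ subject to
\begin{equation}
\sum_{s:\ s<u\le s+d_s}p_s\le1\qquad\text{for every round }u.
\label{eq:packing}
\end{equation}
Then $V/2\le G^\star\le V$. The constant $1/2$ is best possible.
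\end{theorem}

\begin{proof}
\emph{Lower bound.} By concavity, feasible vectors with entries in $(0,1)$ approach the value $V$. For such a vector, use the masses $f_s=p_s/2$ and the bets of Lemma~\ref{lem:bet}. By \eqref{eq:packing} we have $C_s\ge1/2$, so $f_s\le pC_s$. Continue with dummy cases of mass $0$, delay $1$ and bet $1$ until all $T$ outcomes have arrived. The final capital is an e-variable by the proof of Lemma~\ref{lem:valid}. No case is late, so Lemma~\ref{lem:growth} gives $G^\star\ge\frac12\sum_s\varphi(p_s)$.

\emph{Upper bound.} The program is concave and strictly feasible. By Lagrange duality and \eqref{eq:dual}, there are multipliers $y_u\ge0$ such that
\[
V=\sum_uy_u+\sum_sk(x_s),\qquad x_s=\sum_{u=s+1}^{s+d_s}y_u .
\]
Apply Lemma~\ref{lem:kill} with $R_s$ nearly attaining $k(x_s)$. Every e-variable satisfies
\[
\E_Q\log W\le\KL(Q^T\|\PP)\le\sum_uy_u+\sum_s\KL(Q\|R_s),
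\]
so $G^\star\le V$.

\emph{Sharpness.} Take (A) with $P=\mathrm{Ber}(\epsilon)$ and $Q=\mathrm{Ber}(p)$, and let $\epsilon\to0$. The bet $X(z)=z/\epsilon$ shows that
\begin{equation}
\varphi(p)\ge p\log(p/\epsilon)+(1-p)\log(1-p).
\label{eq:ber}
\end{equation}
For each $z\in\{0,1\}^T$, partition the cases with $z_s=1$ into $\nu(z)$ groups of pairwise overlapping cases. Let each group share one $\mathrm{Ber}(\epsilon)$ outcome, with all groups and all remaining cases independent. This law is null, and it gives $z$ probability at least $\epsilon^{\nu(z)}(1-\epsilon)^T$. The average $\bar\PP$ of these $2^T$ laws is null as well. Hence
\begin{equation}
G^\star\le\KL(Q^T\|\bar\PP)\le\E_Q[\nu]\log(1/\epsilon)+O_T(1).
\label{eq:groups}
\end{equation}
Now take lag $h$ and $p=1/h$, so that $V\ge T\varphi(1/h)$. Form groups greedily, each consisting of the first ungrouped one and all ones in the next $h-1$ positions. Successive groups start $2h-1$ positions apart on average, so $\E_Q[\nu]/T\to1/(2h-1)$ by the renewal theorem. Let $\epsilon\to0$ and then $T\to\infty$. By \eqref{eq:ber} and \eqref{eq:groups}, the ratio $G^\star/V$ is at most $h/(2h-1)$ in the limit, and this tends to $1/2$ as $h\to\infty$.
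\end{proof}

The single-case inequality also applies to overlap patterns that do not come from time.

\begin{theorem}[Dependency graphs]
\label{thm:graph}
In (A), let $L\ge2$ be an integer, and let $T$ cases be the vertices of a graph with average degree at most $L-1$. Consider the null under which the outcomes on each independent set are i.i.d.\ from $P$. Some e-variable for this null satisfies
\[
\E_Q\log W\ge\big(1-(1-1/L)^L\big)\,T\varphi(1/L).
\]
For a disjoint union of $L$-cliques, every e-variable has $\E_Q\log W\le T\varphi(1/L)$. The constant in the lower bound is best possible for every $L$.
\end{theorem}

\begin{proof}
Let $p=1/L$, let $X$ be the best bet of Lemma~\ref{lem:bet}, and order the vertices. For a vertex set $A$ with first element $i$, let $A_i$ be $A$ with $i$ and its neighbors removed. Define $W(\emptyset)=1$ and
\[
W(A)=(1-p)W(A\setminus\{i\})+pX(Z_i)W(A_i).
\]
This is a convex combination of products over independent sets, so it is an e-variable.

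By \eqref{eq:gain} and induction, $\E_Q\log W(A)\ge\varphi(p)N(A)$, where $N(\emptyset)=0$ and
\[
N(A)=1+(1-p)N(A\setminus\{i\})+pN(A_i).
\]
To interpret $N$, mark each vertex independently with probability $p$. Examine the surviving vertices in order, and let each examined marked vertex delete its neighbors. Then $N(A)$ is the expected number of vertices examined.

A vertex with no marked earlier neighbor is examined. If the order comes from i.i.d.\ uniform labels, this event has probability $\int_0^1(1-pu)^{\deg i}du$. By Jensen's inequality, for some order the full vertex set has
\[
N\ge T\int_0^1(1-pu)^{L-1}du=T\big(1-(1-1/L)^L\big).
\]

For disjoint cliques, the graph null contains the null of the $L$-batch schedule. That schedule has $V=T\varphi(1/L)$ by concavity, so Theorem~\ref{thm:instance} gives the upper bound. For sharpness, use \eqref{eq:ber} and \eqref{eq:groups} with $p=1/L$ and one group for each batch that contains a one. Then $\E_Q[\nu]=(T/L)(1-(1-1/L)^L)$.
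\end{proof}

\begin{remark}[The constant in Theorem~\ref{thm:main}]
\label{rem:const}
Take $T=L$ in the last example and repeat $\bar\PP$ independently over batches. Wald's bound gives $\rho\le\KL(Q^L\|\bar\PP)/L$ for every test on the $L$-batch schedule. Letting $\epsilon\to0$ and then $L\to\infty$ shows that no universal constant above $1-1/e$ is possible in part (i).
\end{remark}

Holding half of a resource in reserve, and improving $1/2$ to $1-1/e$ by a random order, are familiar from prophet inequalities and contention resolution \cite{alaei,lee}. The averaging over orders follows the probabilistic proof of Tur\'an's theorem \cite{alon}, and the triangular profile can be read as an online fractional form of that theorem.

\section{Examples}

We give three closed-form comparisons in class (A) at lag $h$, where interleaving has rate at most $D/h$.

\paragraph{Mild miscalibration}
If $\ell\ge1-1/h$ holds $P$-almost surely, we can take $m=1$ in Lemma~\ref{lem:bet}, and \eqref{eq:explicit} gives $\varphi(1/h)=D$. The lag then costs less than a factor of two, rather than a factor of $h$.

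\paragraph{A sloped histogram}
Let $P$ be uniform on $[0,1]$ and $\ell(z)=2z$. Then $D=\log2-1/2$ and $D_\infty=\log2$. At long lags the optimal rate is about $3.6$ times $D/h$. In general $D_\infty>D$ unless $\ell$ is constant $Q$-almost surely.

\paragraph{A Gaussian shift}
Let
\[
\Lambda(p):=\min_{x\in\mathbb R}\big\{x+\E_Q(\log\ell-x)^+/p\big\}.
\]
This is the mean of the top $p$-fraction of $\log\ell$ under $Q$, and the minimum is attained at the upper $p$-quantile \cite{rockafellar}. With $x=\log((1-p)m)$, identity \eqref{eq:explicit} reads
\[
\varphi(p)=\E_Q(\log\ell-x)^++px+(1-p)\log(1-p).
\]
Together with \eqref{eq:kupper}, this gives $\Lambda(p)-1\le\varphi(p)/p\le\Lambda(p)$ whenever the quantile is nonnegative. For $P=N(0,1)$ and $Q=N(\mu,1)$ with $\mu>0$, we have $\Lambda(p)\sim\mu\sqrt{2\log(1/p)}$, which is slowly varying. The optimal rate is therefore asymptotic to $\mu\sqrt{2\log h}/h$, compared with $\mu^2/(2h)$ for interleaving.

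\section{Discussion}

Delay is costly because overlapping cases must share one unit of capital, as \eqref{eq:packing} expresses. A case that receives a small share $p$ should spend it on its most informative outcomes. This is why the best bet \eqref{eq:call} pays only on the upper tail of the likelihood ratio, and why the mean of $\log\ell$ gives way to its maximum at long delays.

The results have three limits. At a fixed finite delay they locate the optimal rate within a constant factor and do not compute it exactly. Validity holds for dependent outcomes and informative delays, but power is proved only for i.i.d.\ outcomes on a schedule that does not depend on them. Finally, the test of Theorem~\ref{thm:main} is a countable union designed for $\delta\to0$, and we have not optimized its lower-order terms. A single instance of Algorithm~\ref{alg:main} needs one evaluation of the bet and a constant number of arithmetic operations per case.

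\section{Conclusion}

When outcomes are delayed and may overlap, the function $\varphi$ takes the place of the Kullback--Leibler divergence in the sample-size law of sequential testing. Enforcing a staleness profile on betting capital attains the minimax rate within a factor $\sqrt e$ over all schedules with a given mean delay, and attains it exactly in the long-delay limit of Theorem~\ref{thm:main}(iii). Theorems~\ref{thm:instance} and~\ref{thm:graph} give the corresponding finite-sample bounds, with sharp constants, for known schedules and dependency graphs.

\end{document}
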